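# A Short Proof of the Learning Bound for Open-Set Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *open-set learning* (OSL), a classifier trained on known classes must also reject test samples from unknown classes. Fang, Lu, Liu, Liu and Zhang (2021) bounded the estimation error of an OSL algorithm by a term of order close to $O_p(1/\sqrt n)$ plus a thresholding bias. We give a short proof of their bound and reduce the constant in the bias from $4$ to $1$. The proof compares the empirical minimizer with two hypotheses that reject the whole unknown region. The error of the estimated weights is controlled by one variance computation, and the only probabilistic result imported is textbook uniform convergence.

We also clarify the scope of the theorem. Its printed assumptions force the unknown region to be a null set, while its announced extension to general distributions is false. Our bound covers both settings. It has an explicit correction term, which vanishes under the printed assumptions and whenever the unknown classes have bounded density.

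## 1. Introduction

Classical learning bounds assume that every test class occurs in the training data. Open-set learning (Scheirer et al., 2013) drops this assumption, so part of the risk concerns a distribution from which no sample is available.

Fang et al. (2021), cited below as [F], address this problem with samples from an auxiliary distribution. They estimate the density ratio between the training distribution and the auxiliary one, treat auxiliary samples with small ratio as unknown, and minimize the resulting *auxiliary risk*. Their main result, Theorem 5, bounds the estimation error of every minimizer. Their Theorem 6 is a variant for a proxy of this risk.

The proof in [F] has three stages. It first relates the population minimizers of the true domain and an auxiliary domain. It then approximates the auxiliary-domain risk, using an imported convergence theorem for the weights and a Rademacher contraction argument for products of weights and losses. Finally, it transfers the estimate back to the true domain.

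There is a more direct route. The realization assumption of [F] allows any hypothesis to be *masked*, that is, changed to predict "unknown" on the unknown region. Comparing the minimizer with the mask of a competitor bounds its risk on known classes. Comparing it with *its own* mask bounds its risk on unknown classes. Moreover, the weights need to be accurate only at the auxiliary sample points, so no class of products arises.

This paper makes three contributions.

- We prove Theorem 5 of [F], with a smaller bias, without using any lemma of that paper or any convergence theorem for density-ratio estimation.
- The same proof handles the proxy risk, arbitrary auxiliary distributions, and kernels that allow the density ratio to vanish on an open set.
- We identify a gap in the last stage of the original proof, and show by example that the general statement needs a correction term.

## 2. Related Works

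**Open-Set Learning Theory.** The setting, the objectives and the masking operation all come from [F]. There, masking is applied to population minimizers (Theorem 2); we apply it to the empirical minimizer. Fang et al. (2022; 2024, Theorem 12) prove learnability of out-of-distribution detection under bounded densities, also using samples from a reference measure. They analyze a different learner and assume that zero risk is attainable, so their result does not give the bound studied here. Garov and Chaudhuri (2025) show that disjoint supports alone do not ensure learnability. We know of no other proof of Theorem 5 of [F].

**Density-Ratio Estimation.** The weights are computed by KuLSIF, whose rate Kanamori et al. (2012) obtained through bracketing entropy. Our Lemma 2 instead uses the effective-dimension method of Caponnetto and De Vito (2007). Operator methods have been applied to density ratios by Que and Belkin (2013), Gizewski et al. (2022) and Nguyen et al. (2023). We claim no novelty for that method, and give a self-contained version that needs only second moments.

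## 3. Theoretical Analysis of OSL

This section fixes the notation and states the results. The proofs are in Appendices A–C, and the counterexamples are in Appendix D.

### 3.1 Problem Setting and Concepts

Let $\mathcal X\subset\mathbb R^d$ be compact. The label space $\mathcal Y$ consists of $C$ known labels and the unknown label $u=\mathbf y_{C+1}$. The hypothesis space $\mathcal H$ consists of maps $\mathcal X\to\mathcal Y$. The loss satisfies $0\le\ell\le c$, and $\ell(y,y')=0$ if and only if $y=y'$. We write $\nu f$ or $\nu[f]$ for $\int f\,d\nu$, and set
$$\ell_h(x):=\ell(h(x),u).$$
As usual, the suprema and minimizers below are assumed measurable.

Given a domain $P_{X,Y}$, let $P_k$ and $P_u$ be the laws of $X$ given $Y\ne u$ and given $Y=u$.

**Definition 1 (Risks and Estimation Error).** For $0\le\alpha<1$, set
$$R_k(h):=\mathbb E[\ell(h(X),Y)\mid Y\ne u],\qquad R_P^\alpha(h):=(1-\alpha)R_k(h)+\alpha P_u\ell_h,$$
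$$\mathcal E(h):=R_P^\alpha(h)-\inf_{h'\in\mathcal H}R_P^\alpha(h').$$
If $\alpha=0$, terms with a factor $\alpha$ are omitted, and $P_u$ need not be defined.

Fix an auxiliary distribution $U$ on $\mathcal X$ with $P_k\ll U$, and parameters $\beta,\tau>0$. Put
$$r:=\frac{dP_k}{dU},\qquad Z:=\{r=0\},\qquad \pi_\tau:=U(0<r\le2\tau),$$
$$\gamma:=\frac1{1+\beta U(Z)},\qquad \alpha:=1-\gamma=\gamma\beta U(Z).\tag{1}$$
When $U(Z)>0$, this is the parametrization $\beta=\alpha/(\gamma U(Z))$ of [F]. The endpoint $\beta=0$ is treated in Appendix C.

The learner receives $n$ i.i.d. samples $S$ from $P_{X,Y\mid Y\ne u}$ and $m$ i.i.d. samples $T$ from $U$. Let $P_n$ and $U_m$ be their empirical measures on $\mathcal X$, let $\widehat R_S$ be the empirical risk on $S$, and let $N:=\min\{n,m\}$.

### 3.2 Masking the Unknown Region

The next two assumptions are those of Theorem 2 of [F], applied to their ideal auxiliary domain.

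**Assumption 1 (Realization for Unknown Classes).** There are $\tilde h\in\mathcal H$ and a distribution $\tilde P$ with support $\mathcal X$ such that $A:=\{\tilde h=u\}$ has two properties.

1. Under $\tilde P\cdot P_{Y|X}$, almost surely $Y=u$ if and only if $X\in A$.
2. For every $h\in\mathcal H$, the *mask* $h^\circ$, equal to $u$ on $A$ and to $h$ elsewhere, belongs to $\mathcal H$.

In [F], the first property is written as the vanishing of an expected loss. The two forms are equivalent because $\ell$ vanishes exactly on the diagonal.

**Assumption 2 (Auxiliary Domain).** The domain $Q:=Q_X\cdot P_{Y|X}$, with $dQ_X:=\gamma(r+\beta\mathbf 1_Z)\,dU$, satisfies $Q_{X\mid Y\ne u}=P_k$ and $P_X\ll Q_X\ll\tilde P$.

The proof uses $Q$ only to locate the unknown region.

**Lemma 1.** *Under Assumptions 1 and 2, $A=Z$ up to a $U$-null set. If $\alpha>0$, then $P_u\ll U_Z$, where $U_Z:=U(\,\cdot\mid Z)$.*

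For $\alpha>0$ we may therefore define
$$\rho:=\frac{dP_u}{dU_Z},\qquad \omega(\kappa):=U_Z[(\rho-\kappa)_+].$$
Note that $\omega(\kappa)\to0$ as $\kappa\to\infty$, and that $\omega(\kappa)=0$ if $\rho\le\kappa$.

### 3.3 Empirical Estimation of Weights and Risks

Let $\mathcal H_K$ be a reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$. The KuLSIF weight is
$$\widehat w:=\operatorname*{arg\,min}_{w\in\mathcal H_K}\ U_m[w^2]-2P_nw+\lambda\|w\|_K^2.\tag{2}$$

**Assumption 3 (Capacity).** The space $\mathcal H$ has finite Natarajan dimension, and $r\in\mathcal H_K$. For some $0<\delta<1$, the parameter $\lambda=\lambda_{n,m}$ satisfies $\lambda\to0$ and $\lambda^{-1}=O(N^{1-\delta})$ as $N\to\infty$. Finally, $K(x,x)\le1$, and $\mathcal H_K$ has an orthonormal basis $(\phi_j)$ with
$$M:=\sum_j\ \sup_{x\in\mathcal X}|\phi_j(x)|^{2\delta}<\infty.\tag{3}$$

**Remark 1.** The Gaussian kernel used in [F] satisfies (3) for every $\delta$. After rescaling, $K(x,x')=e^{-|x-x'|^2/2}$, and
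$$\phi_k(x)=e^{-|x|^2/2}\,x^k/\sqrt{k!},\qquad k\in\mathbb N_0^d,\tag{4}$$
is an orthonormal basis (Steinwart et al., 2006). If $\mathcal X\subset[-a,a]^d$, then $M\le\big(\sum_{j\ge0}(a^{2j}/j!)^\delta\big)^d<\infty$.

**Lemma 2 (Weights at the Sample Points).** *Under Assumption 3, with probability $1-O(N^{-\delta^2})$,*
$$U_m|\widehat w-r|\le5\|r\|_K\sqrt\lambda .$$

Let $L$ and $L^-$ be the continuous functions that equal $t+\beta$ for $t\le\tau$ and are affine on $[\tau,2\tau]$, with $L(t)=t$ and $L^-(t)=0$ for $t\ge2\tau$. Their Lipschitz constants are at most $\max\{1,\beta/\tau\}$ and $1+\beta/\tau$, respectively.

**Definition 2 (Auxiliary Risk and Its Proxy [F]).** Both objectives have the form $\widehat R_S+\mu\widehat\Delta$, with $\widehat\Delta$ and $\mu$ as in the table. The last three rows are notation for the analysis.

| | Auxiliary risk | Proxy |
|---|---|---|
| $\widehat\Delta(h)$ | $\max\{U_m[L(\widehat w)\ell_h]-P_n\ell_h,\,0\}$ | $U_m[L^-(\widehat w)\ell_h]$ |
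| $\mu$ | $1$ | $\alpha\gamma'/\gamma$ |
| $b$ | $L(r)-r$ | $L^-(r)$ |
| $\bar b$ | $\beta$ | $\beta+\tau$ |
| $\Gamma$ | $\max\{1,\beta/\tau\}+\beta$ | $1+\tau+\beta/\tau+\beta$ |

Here $\gamma':=1/U(Z)$, so the proxy is defined only when $U(Z)>0$. In both columns,
$$b=\beta\ \text{ on }Z,\qquad 0\le b\le\bar b\,\mathbf 1_{\{r\le2\tau\}}\ \text{ off }Z.\tag{5}$$
The population counterpart of $\widehat\Delta$ is $\Delta(h):=U[b\,\ell_h]\ge0$.

**Lemma 3 (Uniform Approximation).** *Under Assumption 3, for either objective,*
$$\varepsilon_1:=\sup_{h\in\mathcal H}|\widehat R_S(h)-R_k(h)|=c\,O_p(\lambda^{1/2}),\qquad
\varepsilon_2:=\sup_{h\in\mathcal H}|\widehat\Delta(h)-\Delta(h)|=c\,\Gamma\,O_p(\lambda^{1/2}).$$

Here and below, the constants implicit in $O_p$ do not depend on $c,\beta,\tau,\alpha,\gamma'$ or $\kappa$.

### 3.4 Main Theoretical Results

**Theorem 1 (Estimation Error for OSL).** *Let Assumptions 1–3 hold, and let $\widehat h$ minimize the auxiliary risk over $\mathcal H$. For every $\kappa\ge1$,*
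$$0\le\mathcal E(\widehat h)\le\kappa c\Big(\max\Big\{1,\frac\beta\tau\Big\}+\beta\Big)O_p(\lambda^{1/2})+\gamma c\beta\,\pi_\tau+\alpha c\,\omega(\kappa).$$

**Corollary 1.** *In the setting of Theorem 1, suppose that either*

*(a) $K$ is Gaussian and $U$ has a Lebesgue density, or*

*(b) $\alpha>0$ and $\rho$ is bounded.*

*Then*
$$0\le\mathcal E(\widehat h)\le c\Big(\max\Big\{1,\frac\beta\tau\Big\}+\beta\Big)O_p(\lambda^{1/2})+\gamma c\beta\,U(0<r\le2\tau).\tag{6}$$

Case (a) is Theorem 5 of [F] under its printed assumptions, with bias constant $1$ in place of $4$. As Section 4 explains, case (b) is the one with open-set content. If $\rho$ is unbounded, taking $\kappa=\lambda^{-1/4}$ in Theorem 1 still gives $\mathcal E(\widehat h)\le\gamma c\beta\pi_\tau+o_p(1)$ for fixed $\beta$ and $\tau$.

**Theorem 2 (Estimation Error for the Proxy).** *Let Assumptions 1–3 hold with $U(Z)>0$, and let $\widehat h$ minimize the proxy over $\mathcal H$. For every $\kappa\ge1$,*
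$$0\le\mathcal E(\widehat h)\le\kappa c\gamma'\Big(1+\tau+\frac\beta\tau+\beta\Big)O_p(\lambda^{1/2})+c\gamma'\alpha(\beta+\tau)\pi_\tau+\alpha c\,\omega(\kappa).$$

For bounded $\rho$ and $\tau\le3\beta$, this gives the bound in Theorem 6 of [F], whose bias is $4c\gamma'\alpha\beta\pi_\tau$.

## 4. Discussion

**Relation with the Printed Assumptions.** Functions in a Gaussian RKHS are real analytic. In case (a) this forces $U(Z)=0$, as shown in Appendix C. By (1), the only value of $\alpha$ that corresponds to a finite $\beta$ is then $\alpha=0$.

Theorem 1 offers two ways to have $U(Z)>0$. The first is to drop the Lebesgue density, as proposed in Remark 3 of [F]. The second is to change the kernel. For example, take the trigonometric system on $[-\pi,\pi]^d$, scale the functions of frequency $k$ by a small constant times $(1+|k|)^{-s}$, and declare them orthonormal. If $2s\delta>d$, the resulting periodic Sobolev kernel satisfies (3). Its RKHS contains all smooth periodic functions, so $r$ may vanish on an open set.

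**Need for the Corrections.** Remark 3 of [F] asserts that the theorems remain true for any dominating measure. However, Step 3 in the proofs of their Theorems 5 and 6 uses an inequality that reads, in our notation,
$$|P_u\ell_{\widehat h}-U_Z\ell_{\widehat h}|\le U_Z\ell_{\widehat h}.$$
This holds if $\rho\le2$, but it does not follow from absolute continuity. Also, the lemma supporting their Theorem 6 replaces a factor $\beta+\tau$ by $\beta$. The next result shows that both points affect the statements themselves.

**Proposition 1.** *There are instances of Assumptions 1–3, with Gaussian kernel, zero-one loss, $\beta=1$, $\alpha=4/9$, $n=m$ and $\lambda=m^{-1/2}$, of the following two kinds.*

*(i) We have $\pi_\tau=0$, but for either objective, with probability at least $1/2$, some minimizer has $\mathcal E\ge\alpha/\log(2em)$.*

*(ii) We have $\rho=1$ and $4c\gamma'\alpha\beta\pi_\tau=4\gamma/5$, but the proxy minimizer has $\mathcal E=\gamma$ with probability tending to one.*

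Thus the term $\omega(\kappa)$ cannot be deleted from Theorems 1 and 2, and $\beta+\tau$ cannot be replaced by $4\beta$ for all $\tau$ in Theorem 2.

## 5. Conclusion and Future Work

The estimation error bound for OSL follows from two comparisons with masked hypotheses and an estimate of the weights at the sample points. The proof also separates the two sources of error. Thresholding biases only the risk on known classes, and the density $\rho$ affects only the risk on unknown classes. Closure of $\mathcal H$ under masking remains a strong assumption, and it would be useful to know how far it can be relaxed.

## Appendix A: Proof of Lemma 1

Since $P_X\ll Q_X\ll\tilde P$, the equivalence of $Y=u$ and $X\in A$ holds almost surely under both $P$ and $Q$. Hence $P_k=Q_{X\mid Y\ne u}=Q_X(\,\cdot\mid A^c)$. The density of $Q_X$ with respect to $U$ is strictly positive, so $r$ vanishes exactly on $A$, up to a $U$-null set.

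If $\alpha>0$, then $P_u(A)=1$ and $P_u\ll P_X\ll Q_X\ll U$. Therefore $P_u\ll U_Z$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

Put $B:=\|r\|_K$. Since $K(x,x)\le1$, we have $|f|\le\|f\|_K$ pointwise for every $f\in\mathcal H_K$. In particular, $r\le B$ and $B\ge Ur=1$.

### Proof of Lemma 2

**Step 1 (Variance Computation).** Define the bounded positive operator $\Sigma$ on $\mathcal H_K$ by $\langle\Sigma f,g\rangle_K=U[fg]$, and set
$$\|g\|_\lambda^2:=U[g^2]+\lambda\|g\|_K^2=\langle(\Sigma+\lambda)g,g\rangle_K.$$
The functions $\psi_j:=(\Sigma+\lambda)^{-1/2}\phi_j$ form an orthonormal basis for this norm. The operator $\Sigma(\Sigma+\lambda)^{-1}$ is bounded above both by the identity and by $\Sigma/\lambda$. Using $\min\{1,t\}\le t^\delta$ and (3),
$$\sum_jU[\psi_j^2]=\sum_j\langle\Sigma(\Sigma+\lambda)^{-1}\phi_j,\phi_j\rangle_K\le\sum_j\min\Big\{1,\frac{U[\phi_j^2]}\lambda\Big\}\le M\lambda^{-\delta}.$$

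Define $\eta\ge0$ by
$$\eta^2:=\sum_{i,j}\big((U_m-U)[\phi_i\psi_j]\big)^2+\sum_j\big((P_n-P_k)\psi_j\big)^2.$$
Bound each variance by the second moment. Since $\sum_i\phi_i(x)^2=K(x,x)\le1$ and $P_k\le BU$,
$$\frac{\mathbb E\eta^2}{\lambda}\le\Big(\frac1m+\frac Bn\Big)M\lambda^{-1-\delta}=O(N^{-\delta^2}).$$
By Markov's inequality, $\eta\le\sqrt\lambda/2$ with probability $1-O(N^{-\delta^2})$. We work on this event.

For $f,g\in\mathcal H_K$, expand $f$ in $(\phi_i)$ and $g$ in $(\psi_j)$. Both series converge uniformly, and Cauchy–Schwarz gives
$$|(U_m-U)[fg]|\le\eta\|f\|_K\|g\|_\lambda,\qquad |(P_n-P_k)g|\le\eta\|g\|_\lambda.\tag{7}$$

**Step 2 (First-Order Condition).** Let $v:=\widehat w-r$. Optimality in (2) gives $U_m[\widehat wv]-P_nv+\lambda\langle\widehat w,v\rangle_K=0$. Together with $U[rv]=P_kv$, this yields
$$\|v\|_\lambda^2=(U-U_m)[\widehat wv]+(P_n-P_k)v-\lambda\langle r,v\rangle_K.$$
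Apply (7), $\|\widehat w\|_K\le B+\|v\|_K$ and $\sqrt\lambda\|v\|_K\le\|v\|_\lambda$ to get
$$\|v\|_\lambda\le\eta(B+\|v\|_K)+\eta+B\sqrt\lambda\le\tfrac12\|v\|_\lambda+2B\sqrt\lambda.$$
Thus $\|v\|_\lambda\le4B\sqrt\lambda$. Applying (7) once more,
$$(U_m|v|)^2\le U_m[v^2]\le U[v^2]+\eta\|v\|_K\|v\|_\lambda\le\tfrac32\|v\|_\lambda^2\le24B^2\lambda.\qquad∎$$

### Proof of Lemma 3

We use the following textbook bound. Let $\mathcal H$ have Natarajan dimension $D$, and let $f_h(x,y)=g(x,y,h(x))$ for a fixed function $g$ with $|g|\le G$. If $\nu_s$ is the empirical measure of $s$ i.i.d. samples from $\nu$, then
$$\mathbb E\sup_{h\in\mathcal H}|(\nu_s-\nu)f_h|\le2G\sqrt{\frac{2\log\big(2s^D(C+1)^{2D}\big)}s}.\tag{8}$$
This combines symmetrization, Massart's lemma and Natarajan's lemma (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.8 and 29.4). For $s\ge N$, the right side is $G\cdot O(\lambda^{1/2})$. This proves the claim for $\varepsilon_1$.

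For the auxiliary risk, $\Delta(h)=U[L(r)\ell_h]-P_k\ell_h$ is nonnegative, so taking the positive part in $\widehat\Delta$ cannot increase the error. Hence
$$|\widehat\Delta(h)-\Delta(h)|\le c\max\Big\{1,\frac\beta\tau\Big\}U_m|\widehat w-r|+\big|(U_m-U)[L(r)\ell_h]\big|+\big|(P_n-P_k)\ell_h\big|.$$
Lemma 2 bounds the first term. The weight $L(r)$ is not random, so (8) bounds the other two uniformly in $h$, with $G=c(B+\beta)$ and $G=c$.

For the proxy,
$$|\widehat\Delta(h)-\Delta(h)|\le c\Big(1+\frac\beta\tau\Big)U_m|\widehat w-r|+\big|(U_m-U)[L^-(r)\ell_h]\big|.$$
Apply Lemma 2, and (8) with $G=c(\tau+\beta)$. ∎

## Appendix C: Proofs of Theorem 1, Theorem 2 and Corollary 1

### Proof of Theorems 1 and 2

Let $\widehat h$ minimize $\widehat R_S+\mu\widehat\Delta$. By Lemma 1, $P_k(A)=0$, so almost surely no training point lies in $A$. Masking therefore changes neither $R_k$ nor $\widehat R_S$. Also $\ell_{h^\circ}=\mathbf 1_{Z^c}\ell_h$ holds $U$-almost everywhere. By (5), every $h\in\mathcal H$ satisfies
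$$\Delta(h^\circ)\le c\bar b\,\pi_\tau,\qquad \Delta(h)-\Delta(h^\circ)=\beta\,U[\mathbf 1_Z\ell_h].\tag{9}$$

**Step 1 (Known Classes).** For any $h\in\mathcal H$, compare $\widehat h$ with $h^\circ$. Since $\Delta\ge0$,
$$\begin{aligned}R_k(\widehat h)\le R_k(\widehat h)+\mu\Delta(\widehat h)&\le R_k(h^\circ)+\mu\Delta(h^\circ)+2\varepsilon_1+2\mu\varepsilon_2\\&\le R_k(h)+\mu c\bar b\,\pi_\tau+2\varepsilon_1+2\mu\varepsilon_2.\end{aligned}$$

**Step 2 (Unknown Classes).** This step is needed only if $\alpha>0$. Compare $\widehat h$ with its own mask. The two have the same value of $\widehat R_S$, and $\mu>0$, so $\widehat\Delta(\widehat h)\le\widehat\Delta(\widehat h^\circ)$. By (9),
$$\beta\,U[\mathbf 1_Z\ell_{\widehat h}]\le2\varepsilon_2.$$
Since $\rho\le\kappa+(\rho-\kappa)_+$ and $\alpha=\gamma\beta U(Z)$,
$$\alpha P_u\ell_{\widehat h}\le\kappa\gamma\beta\,U[\mathbf 1_Z\ell_{\widehat h}]+\alpha c\,\omega(\kappa)\le2\kappa\gamma\varepsilon_2+\alpha c\,\omega(\kappa).$$

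**Step 3 (Sum).** Multiply Step 1 by $\gamma$, add Step 2, and use $\gamma R_k(h)\le R_P^\alpha(h)$. Taking the infimum over $h$ gives
$$\mathcal E(\widehat h)\le2\gamma\varepsilon_1+2\gamma(\mu+\kappa)\varepsilon_2+\gamma\mu c\bar b\,\pi_\tau+\alpha c\,\omega(\kappa).$$
Now insert Lemma 3. Theorem 1 follows from $\mu=1$, $\bar b=\beta$ and $\gamma\le1$. Theorem 2 follows from $\bar b=\beta+\tau$, $\gamma\mu=\alpha\gamma'\le\gamma'$ and $\gamma\le\gamma'$. ∎

**Remark 2.** The bound (6) also holds at the endpoint $\beta=\alpha=0$. There $\Delta=0$ for the auxiliary risk, and Step 1 applies with $h$ in place of $h^\circ$.

**Remark 3.** The appendix of [F] normalizes the proxy by $\gamma'=1/(\beta U(Z))=\gamma/\alpha$. This choice also satisfies $\gamma\le\gamma'$, so Theorem 2 holds for it as well.

### Proof of Corollary 1

In case (a), expand $r$ in the basis (4). This writes $r$ as $e^{-|x|^2/2}$ times a power series, which converges absolutely everywhere by Cauchy–Schwarz. So $r$ is real analytic on $\mathbb R^d$, and it is not identically zero because $Ur=1$. The zero set of such a function is Lebesgue-null (see Mityagin, 2020). Hence $U(Z)=0$ and $\alpha=0$, and we apply Theorem 1 with $\kappa=1$.

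In case (b), apply Theorem 1 with $\kappa=\|\rho\|_\infty\ge1$. Then $\omega(\kappa)=0$. This $\kappa$ does not depend on $c,\beta,\tau$ or $\alpha$, so it can be absorbed into $O_p$. ∎

## Appendix D: Proof of Proposition 1

Let $I=[0,1]\times\{0\}$, $x_0=(0,1)$ and $\mathcal X=I\cup\{x_0\}\subset\mathbb R^2$. We identify $I$ with $[0,1]$. There is one known class, located at $x_0$, and all points of $I$ have label $u$.

Let $U=\tilde P$ put mass $1/5$ at $x_0$ and spread mass $4/5$ uniformly on $I$. Then $r(x_0)=5$ and $Z=I$. On $\mathcal X$,
$$r(x)=5\sqrt e\,x_2\,e^{-|x|^2/2},$$
which is a multiple of a basis function in (4). With $\beta=1$ we have $\gamma=5/9$ and $\alpha=4/9$. Also $\mu=1$ for both objectives, under either normalization of the proxy.

For $t\in[0,1]$, let $h_t$ predict the known label on $\{x_0\}\cup[0,t)$ and $u$ elsewhere. Then $h_0$ has zero risk. With $\tilde h=h_0$, we have $h_t^\circ=h_0$, and Assumptions 1–3 hold in both cases below.

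**(i)** Take $\mathcal H=\{h_t:0\le t\le1\}$, which has Natarajan dimension one, and $\tau=1$. Then $\pi_\tau=0$. Let $P_u$ have the absolutely continuous distribution function $1/\log(e/t)$ on $(0,1]$.

By a union bound, $T$ misses $[0,1/(2m))$ with probability at least $1/2$. Each objective takes finitely many values, and on this event it is constant for $0\le t\le1/(2m)$. Hence some minimizer $h_t$ has $t\ge1/(2m)$, and
$$\mathcal E(h_t)=\alpha P_u([0,t))\ge\frac{\alpha}{\log(2em)}.$$
This is not $O_p(\lambda^{1/2})=O_p(m^{-1/4})$.

**(ii)** Take $P_u=U_Z$, $\tau=5$ and $\mathcal H=\{h_0,h_{\rm rej}\}$, where $h_{\rm rej}\equiv u$. The proxy equals $1$ at $h_{\rm rej}$. By Lemma 3, its value at $h_0$ tends in probability to $L^-(5)/5=6/5$. So $h_{\rm rej}$ is the unique minimizer with probability tending to one, and $\mathcal E(h_{\rm rej})=\gamma$. On the other hand, $\gamma'\alpha=\gamma$ and $\pi_\tau=1/5$, so $4c\gamma'\alpha\beta\pi_\tau=4\gamma/5$. ∎
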